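\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\hf}{\hat{f}}

\title{Decomposable Convex and Submodular Minimization\\ via Learned Gradient Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to one logarithmic factor and for every pattern of supports, how many function evaluations are needed to minimize a sum of nonsmooth convex functions to high accuracy. Suppose that the $j$th function depends on a set $V_j$ of $d_j$ coordinates, and let $N = \sum_j d_j + \sum_i \max_{j : i \in V_j} d_j$. We show that $\cO(N \log(N/\e))$ evaluations suffice, and that every randomized algorithm needs $N/8$. The upper bound also holds for sums of submodular functions, which can be evaluated only on sets. The previous bound for that problem was of order $\sum_j d_j^2$, up to a logarithm. In particular, a sum of $m$ submodular functions on $n$ elements can be minimized with $\widetilde\cO(mn + n^2)$ evaluations instead of $\widetilde\cO(mn^2)$, which is nearly optimal when $m \geq n$. The algorithm learns a prediction of the gradient of each function from single values, and only rarely computes a gradient.
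\end{abstract}

\section{Introduction}
\label{sec:intro}

Many objectives in machine learning are sums of a large number of terms, each of which involves some of the variables. Examples include regularized empirical risks, the energies of graphical models, and hypergraph cuts. The terms are often nonsmooth and available only through their values. A subgradient of a term in $d$ variables then costs about $d$ evaluations, and it matters a great deal how many subgradients an algorithm asks for.

In the scenario we consider, the learner knows a nonempty compact convex set $\cK \subseteq [0,1]^n$, a continuous convex function $\psi$ on $\cK$, and nonempty sets $V_1, \ldots, V_m$ whose union is $\{1, \ldots, n\}$. It seeks an $\e$-minimizer over $\cK$ of
\[
H(x) = \psi(x) + \sum_{j=1}^m f_j(x).
\]
Each $f_j$ is an unknown convex function on $[0,1]^{V_j}$ that is $L$-Lipschitz in each coordinate. An \emph{evaluation} returns the exact value of one $f_j$ at one point. In the submodular version of the problem, $f_j$ is the Lov\'asz extension of a set function and can be evaluated only at vertices of the cube. We write $d_j = |V_j|$ and
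\[
N_0 = \sum_{j=1}^m d_j, \qquad N_1 = \sum_{i=1}^n \max_{j : i \in V_j} d_j, \qquad N = N_0 + N_1 .
\]
Thus $N_0$ is about the cost of a single subgradient of the sum. The notation $\widetilde\cO$ hides logarithms of $N$ and $L/\e$.

For one function, cutting-plane methods use $\widetilde\cO(n^2)$ evaluations in both versions of the problem \citep{Protasov1996,LSW2015,LSV2018}. In the convex version this was recently proved nearly optimal, by Kerger for deterministic algorithms and by \citet{Zhang2026} for randomized ones (see the latter paper for an account of both results). For sums, \citet{Dong2022} showed that $\widetilde\cO(N_0)$ subgradients of individual terms suffice, which improved the evaluation bound of \citet{Axiotis2021}. A weighted form of their method \citep[Theorem~1.14 and Corollary~1.15]{Ghadiri2024} gives the best bound we know of,
\[
\widetilde\cO\Big(\sum_{j=1}^m d_j^2\Big) \quad \text{evaluations}.
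\]
This is what cutting-plane methods would spend on minimizing each term separately. It takes no advantage of the fact that the terms share variables.

A different line of work avoids computing gradients by predicting them. For smooth sums, a gradient stored at an earlier point is a good prediction \citep{JohnsonZhang2013}. \citet{MohriYang2015} asked what predictions can achieve with no smoothness at all. They combined them with adaptive regularization and problem-dependent sampling, both for methods that observe one partial derivative per round and for methods that observe one term of a sum. Their guarantees are favorable whenever the prediction errors are small. Near a kink, however, a stored gradient can be wrong by a constant however close the iterates are, and their worst-case rate after $T$ rounds is of order $1/\sqrt{T}$.

This paper shows that the same three ingredients give linear convergence with no smoothness, and at a nearly optimal cost, once the predictions are learned. A single value of $f_j$ is a linear inequality on the possible tangents of $f_j$. If we predict the mean of the tangents that remain possible, then every value that refutes the prediction eliminates a constant fraction of them. We can arrange that a prediction which is hard to refute indicates a subgradient that is worth its cost. The resulting algorithm uses
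\[
\cO\big(N \log (NL/\e)\big) \quad \text{evaluations}
\]
in both versions of the problem. We always have $N \leq 2\sum_j d_j^2$. When all supports have size $d$, the leading factor drops from $md^2$ to $(m+n)d$. If moreover $m \geq n$, then minimizing the sum costs only a logarithmic factor more than computing one subgradient of it.

Section~\ref{sec:algo} describes the algorithm and proves its guarantee. We apply it to convex sums in Section~\ref{sec:convex} and to submodular sums in Section~\ref{sec:submodular}, and give a polynomial-time version in Section~\ref{sec:poly}. In Section~\ref{sec:lower} we prove that, for every choice of the supports, $\Omega(N)$ evaluations are necessary for convex sums and $\Omega(N_0)$ for submodular sums.

\section{Adaptive Prediction and Cutting-Plane algorithms}
\label{sec:apcp}

\subsection{AP-CP algorithm}
\label{sec:algo}

We rescale so that $L = 1$, and spend $m$ evaluations to normalize $f_j(0) = 0$. Vectors are restricted to subsets of the coordinates, or extended by zeros, as the context requires. Let $x^*$ be a minimizer of $H$. A \emph{minorant} of $f_j$ is an affine function $\ell \leq f_j$ on $[0,1]^{V_j}$ whose slope lies in $[-1,1]^{V_j}$. At each point of the cube, some minorant equals $f_j$.

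The algorithm accesses $f_j$ through two randomized procedures, which we construct in Section~\ref{sec:applications}.
\begin{itemize}
\item $\textsc{Tangent}(j, x, \beta)$, for $\beta \geq 1$, makes at most $2d_j + 1$ evaluations and returns a minorant $\ell$ of $f_j$. With probability at least $1/2$, we have $\ell(x) \geq f_j(x) - d_j/\beta$.
\item $\textsc{Probe}(j, x, \tl, \ell^\circ)$ receives a minorant $\ell^\circ$ and an affine function $\tl$ with $\tl(x) > \ell^\circ(x)$. It makes one evaluation and returns a point $z$ together with $f_j(z)$. If $f_j(x) \leq \frac12(\tl(x) + \ell^\circ(x))$, then $f_j(z) \leq \tl(z)$ with probability at least $1/2$.
\end{itemize}

We keep two objects for each $j$. The \emph{model} $\hf_j$ is the maximum of the minorants found so far, starting from the constant $-d_j$. It is defined on all of $\bR^{V_j}$ and is $1$-Lipschitz in each coordinate. The set $\cP_j$ of \emph{candidates} consists of the affine functions $\ell$ with slope in $[-1,1]^{V_j}$ such that $\ell(z) \leq f_j(z)$ at $z = 0$ and at every probed point $z$. It contains all minorants of $f_j$. Identifying $\ell$ with its slope and its value at $0$ makes $\cP_j$ a polyhedron in $\bR^{d_j+1}$.

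Terms of similar size are regularized together. For each $k \geq 0$ for which $J_k = \{ j : 2^k \leq d_j < 2^{k+1}\}$ is nonempty, let $U_k = \bigcup_{j \in J_k} V_j$ and $C_k = [-1,2]^{U_k}$. Summing a geometric series for each coordinate gives the first of the bounds
\begin{equation}
\label{eq:dim}
\sum_k 2^k |U_k| \leq 2N_1, \qquad \sum_j (d_j + 1) \leq 2N_0 .
\end{equation}
For vectors $\theta_k \in \bR^{U_k}$, write $\Theta = \sum_k \theta_k$ and $h_k(z) = \theta_k \cdot z - \sum_{j \in J_k} \hf_j(z)$. Let $\psi^*(v) = \max_{x \in \cK} \{v \cdot x - \psi(x)\}$. For $y \in \cK$ and $\beta \geq 1$, define
\begin{align*}
\Phi_\beta(y, \theta) = {} & \beta \psi(y) + \sum_j \log \int_{\cP_j} e^{\beta \ell(y)} \, d\ell \\
& + \beta \psi^*(-\Theta) + \sum_k 2^k \log \int_{C_k} e^{2^{-k} \beta h_k(z)} \, dz .
\end{align*}
This is a duality gap in which maxima have been replaced by their entropic regularizations. It is convex and continuous. It is coercive in $\theta$, because $\psi^*(-\Theta) \geq -\Theta \cdot x^* - \psi(x^*)$ and $x^*$ is interior to every $C_k$. Hence it has a minimizer $(y, \theta)$.

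At the minimizer, let $\mu_j$ and $\nu_k$ be the log-concave probability distributions proportional to the integrands above. The \emph{prediction} for $f_j$ is the affine function $\tl_j = \bE_{\mu_j}[\ell]$. Optimality in $y$ says that
\begin{equation}
\label{eq:opty}
y \text{ minimizes } \psi + \textstyle\sum_j \tl_j \text{ over } \cK .
\end{equation}
Optimality in $\theta$ says that there is a point $x \in \partial \psi^*(-\Theta) \subseteq \cK$ with
\begin{equation}
\label{eq:optx}
x_{U_k} = \bE_{\nu_k}[z] \text{ for all } k, \qquad \psi^*(-\Theta) = -\Theta \cdot x - \psi(x) .
\end{equation}
For $j \in J_k$, set
\[
\gamma_j = \tl_j(x) - \hf_j(x), \qquad s_j = \bE_{\nu_k}[\hf_j] - \hf_j(x) \geq 0 .
\]
We call $j$ \emph{eligible} if $\gamma_j \geq 2 s_j + 4 d_j/\beta$, that is, if its prediction and its model disagree enough at $x$. Algorithm~\ref{alg:apcp} is our Adaptive Prediction and Cutting-Plane (AP-CP) algorithm.

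\begin{algorithm}[t]
\caption{AP-CP}
\label{alg:apcp}
\begin{algorithmic}[1]
\State \textbf{Input:} accuracy $\e \in (0,1]$.
\State \textbf{Initialize:} $\beta = 1$, $\hf_j \equiv -d_j$, $\cP_j = [-1,1]^{V_j} \times (-\infty, 0]$.
\Loop
  \State Minimize $\Phi_\beta$ to obtain $y$, $x$ and the predictions $\tl_j$.
  \If{some $j$ is eligible} \Comment{a query round}
    \State Let $\ell^\circ$ be an affine piece of $\hf_j$ with $\ell^\circ(x) = \hf_j(x)$.
    \State Run $\textsc{Probe}(j, x, \tl_j, \ell^\circ)$ and add the constraint $\ell(z) \leq f_j(z)$ to $\cP_j$.
    \State With probability $1/d_j$, set $\hf_j \gets \max\{\hf_j, \textsc{Tangent}(j, x, \beta)\}$.
  \ElsIf{$\beta < 6N/\e$}
    \State $\beta \gets 2\beta$.
  \Else
    \State \Return $y$.
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The analysis uses two known facts about log-concave distributions. The first is a form of the inequality of \citet{Grunbaum1960}, and the second underlies simulated annealing for convex programs \citep{KalaiVempala2006}. Appendix~\ref{app:algo} contains short proofs.

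\begin{lemma}
\label{lem:lc}
Let $\nu$ have density proportional to $e^h$ on a convex subset of $\bR^d$, where $h$ is concave and attains its maximum. Then:
\begin{enumerate}
\item[(a)] $\nu(v \geq \bE_\nu[v]) \geq 1/e$ for every integrable concave function $v$;
\item[(b)] $\max h \leq \bE_\nu[h] + d$.
\end{enumerate}
\end{lemma}

\begin{theorem}[AP-CP]
\label{th:main}
Algorithm~\ref{alg:apcp} terminates almost surely, and its output always satisfies $H(y) \leq H(x^*) + \e$. The expected number of evaluations, including those for the normalization, is at most $m + 576 N \Lambda$, where $\Lambda = \lceil \log_2 (6N/\e) \rceil$.
\end{theorem}

\begin{proof}
Let $\Phi$ denote the current minimum of $\Phi_\beta$. We show that doubling $\beta$ raises $\Phi$ by at most $6N$, that $\Phi$ has a limited range, and that each query round lowers it by a constant in expectation.

\emph{Rounds with no eligible term.} Consider the unregularized gap
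\[
\Gamma = \Big[\psi(y) + \sum_j \max_{\ell \in \cP_j} \ell(y)\Big] + \Big[\psi^*(-\Theta) + \sum_k \max_{C_k} h_k\Big] .
\]
The first bracket is at least $H(y)$, since $\cP_j$ contains every minorant. The second is at least $-H(x^*)$, as one sees by evaluating each maximum at $x^*$. Thus $H(y) - H(x^*) \leq \Gamma$.

By Lemma~\ref{lem:lc}(b) and \eqref{eq:optx},
\[
\max_{\ell \in \cP_j} \ell(y) \leq \tl_j(y) + \frac{d_j + 1}{\beta}, \qquad
\max_{C_k} h_k \leq h_k(x) - \sum_{j \in J_k} s_j + \frac{2^k |U_k|}{\beta} .
\]
Since $h_k(x) \leq \max h_k$, the second inequality and \eqref{eq:dim} give $\sum_j s_j \leq 2N_1/\beta$. Substituting both inequalities into $\Gamma$ and using \eqref{eq:dim} and \eqref{eq:optx}, we obtain
\begin{equation}
\label{eq:gap}
\Gamma \leq \Big[\psi(y) + \sum_j \tl_j(y)\Big] - \Big[\psi(x) + \sum_j \big(\hf_j(x) + s_j\big)\Big] + \frac{2N}{\beta} .
\end{equation}
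By \eqref{eq:opty}, replacing $y$ by $x$ in the first bracket can only increase it. If no term is eligible, it follows that
\[
\Gamma \leq \sum_j (\gamma_j - s_j) + \frac{2N}{\beta} \leq \sum_j s_j + \frac{4N_0 + 2N}{\beta} \leq \frac{6N}{\beta} .
\]
This proves the claim about the output. Comparing term by term also gives $\Phi_{2\beta}(y, \theta) \leq \Phi_\beta(y, \theta) + \beta \Gamma$, so doubling $\beta$ raises $\Phi$ by at most $6N$.

\emph{The range of $\Phi$.} At the start, take $\theta = 0$ and let $y$ minimize $\psi$, so that $\psi(y) + \psi^*(0) = 0$. This shows that initially
\[
\Phi \leq \sum_j d_j (1 + \log 2) + \sum_k 2^k |U_k| \log 3 + N_0 \leq 3N .
\]
For a lower bound at any time, let $g$ be the slope of a minorant that equals $f_j$ at $y$. The slopes in $[-1,1]^{V_j}$ within $\ell_\infty$-distance $1/\beta$ of $g$ have volume at least $\beta^{-d_j}$. An affine function with such a slope and with $\ell(y) \leq f_j(y) - d_j/\beta$ is a minorant. Integrating over these functions gives
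\[
\log \int_{\cP_j} e^{\beta \ell(y)} \, d\ell \geq \beta f_j(y) - d_j - (d_j + 1) \log \beta .
\]
Next, restrict the integral over $C_k$ to the cube of side $1/\beta$ centered at $x^*$, on which $\hf_j \leq f_j(x^*) + d_j/\beta$. By Jensen's inequality,
\[
2^k \log \int_{C_k} e^{2^{-k} \beta h_k} \geq \beta\, \theta_k \cdot x^* - \sum_{j \in J_k} \big(\beta f_j(x^*) + d_j\big) - 2^k |U_k| \log \beta .
\]
Adding these bounds and using $\psi^*(-\Theta) \geq -\Theta \cdot x^* - \psi(x^*)$ and $H(y) \geq H(x^*)$ yields
\[
\Phi \geq -2N (1 + \log \beta) .
\]

\emph{Query rounds.} A query round shrinks $\cP_j$ and may raise $\hf_j$, so no term of $\Phi_\beta$ increases. It is therefore enough to bound the decrease of one term at the old minimizer $(y, \theta)$. Let $j \in J_k$ be the chosen index. There are two cases, and which one holds is determined before the random choices of the round.

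Suppose first that $f_j(x) - \hf_j(x) \leq \gamma_j/2$. With probability at least $1/2$, the probe finds $f_j(z) \leq \tl_j(z)$. The new constraint then removes every candidate with $\ell(z) > \tl_j(z)$. The map $\ell \mapsto \ell(z)$ is a nonzero linear functional with mean $\tl_j(z)$, so by Lemma~\ref{lem:lc}(a) these candidates have $\mu_j$-mass at least $1/e$. The expected decrease of $\Phi$ is at least $-\frac12 \log(1 - 1/e) > 1/16$.

Suppose now that $f_j(x) - \hf_j(x) > \gamma_j/2$, which is at least $s_j + 2d_j/\beta$. With probability at least $1/(2d_j)$, \textsc{Tangent} is called and returns $\ell$ with $\ell(x) \geq f_j(x) - d_j/\beta$. The function $v = \ell - \hf_j$ is concave, and by \eqref{eq:optx},
\[
\bE_{\nu_k}[v] = \ell(x) - \hf_j(x) - s_j \geq d_j/\beta \geq 2^k/\beta .
\]
By Lemma~\ref{lem:lc}(a), the update lowers $h_k$ by at least $2^k/\beta$ on a set of $\nu_k$-mass at least $1/e$. The integral over $C_k$ is thus multiplied by at most $1 - e^{-1}(1 - e^{-1}) < e^{-1/4}$, and $\Phi$ decreases by at least $2^k/4 > d_j/8$. The expected decrease is again at least $1/16$.

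\emph{Counting.} There are at most $\Lambda$ doublings, and $\Lambda \geq 4$ because $N \geq 2$. On every run, the decreases in the query rounds therefore add up to at most
\[
3N + 6N\Lambda + 2N(1 + \Lambda \log 2) \leq 9N\Lambda .
\]
These decreases are nonnegative, and each has conditional expectation at least $1/16$. By monotone convergence, the expected number of query rounds is at most $144 N \Lambda$. Each has conditional expected cost at most $1 + (2d_j + 1)/d_j \leq 4$.
\end{proof}

The closest earlier method is that of \citet{Dong2022}. It also maintains an inner and an outer approximation of each term and queries a term on which they disagree. Our candidate sets are a dual description of their inner approximations. Our potential is built from the log-partition functions that define the entropic barrier \citep{BubeckEldan2015}, and weighting such barriers by the cost of a query is an idea of \citet{Ghadiri2024}.

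The saving comes from two changes. First, the inner approximations are refined by single evaluations, where the earlier methods use a subgradient for each refinement. Second, all terms of similar size share one distribution $\nu_k$. Its dimension is the number of their variables, and not the sum of the sizes of their supports. The random refresh in line~8 is borrowed from loopless variance reduction \citep{Kovalev2020}. For smooth problems, gradient estimates have previously been learned from scalar measurements by \citet{Hanzely2018}.

\subsection{Applications}
\label{sec:applications}

\subsubsection{Derivative-Free Regularized Empirical Risk Minimization}
\label{sec:convex}

When $f_j$ can be evaluated anywhere in the cube, \textsc{Probe} simply returns $z = x$. For \textsc{Tangent} we take finite differences at a random nearby point, as \citet{LSV2018} do. Taking them on both sides ensures that the result is always a minorant. The details are in Appendix~\ref{app:convex}.

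\begin{theorem}[AP-CP-Convex]
\label{th:convex}
Let $0 < \e \leq L$. There is a randomized algorithm that always returns an $\e$-minimizer of $H$ over $\cK$, and whose expected number of evaluations is at most
\[
600\, N \lceil \log_2 (6NL/\e) \rceil .
\]
\end{theorem}

The bound does not depend on $\cK$ or $\psi$, and neither needs to be separable. If all supports have size $d$, then a query round calls \textsc{Tangent} with probability $1/d$, so the expected number of calls is $\cO((m + n) \log(NL/\e))$. For $m \geq n$, this is a logarithmic number of gradients per term, as in variance reduction for smooth and well-conditioned sums.

\subsubsection{Submodular Minimization with Adaptive Probabilities}
\label{sec:submodular}

Now let $F_j$ be a submodular function on the subsets of $V_j$, with marginal values at most $L$ in absolute value. An evaluation returns $F_j(S)$ for one set $S$. The Lov\'asz extension of $F_j$ is
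\[
f_j(x) = \int_0^1 F_j(S_t) \, dt, \qquad S_t = \{ i \in V_j : x_i > t \} .
\]
It is convex and $L$-Lipschitz in each coordinate, and it agrees with $F_j$ at the vertices of the cube. Given $F_j(\emptyset)$, the greedy algorithm finds a minorant that equals $f_j$ at $x$ with $d_j$ evaluations \citep{Lovasz1983}. This provides \textsc{Tangent}.

One value of $f_j$ costs as much as a subgradient, so Theorem~\ref{th:convex} does not directly give the bound we want. Sampling $t$ uniformly does not help either, since the evidence against a prediction may lie in one short interval. We instead sample each level set in proportion to the amount by which the prediction exceeds the known minorant on it. This distribution can be computed without any evaluation.

\begin{theorem}[AP-CP-Submodular]
\label{th:submodular}
Let $F(S) = \sum_j F_j(S \cap V_j)$ and $0 < \e \leq L$. There is a randomized algorithm that always returns a set $S$ with $F(S) \leq \min F + \e$, and whose expected number of evaluations is at most
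\[
600\, N \lceil \log_2 (6NL/\e) \rceil .
\]
In particular, if the $F_j$ are integer-valued and $L \geq 1$, an exact minimizer is found with $\cO(N \log(NL))$ evaluations in expectation.
\end{theorem}

\begin{proof}
We construct $\textsc{Probe}(j, x, \tl, \ell^\circ)$. Let $z_t$ be the indicator vector of $S_t$, so that $x = \int_0^1 z_t \, dt$ on $V_j$, and let
\[
w(t) = \max\{0, \tl(z_t) - \ell^\circ(z_t)\} .
\]
Since $\tl$ and $\ell^\circ$ are affine, $\int_0^1 w \geq \tl(x) - \ell^\circ(x) > 0$. Draw $t$ with density proportional to $w$ and evaluate $f_j(z_t) = F_j(S_t)$.

The quantity $f_j(z_t) - \ell^\circ(z_t)$ is nonnegative for every $t$, and it is at least $w(t)$ whenever $f_j(z_t) > \tl(z_t)$. Therefore
\[
\Pr\big[f_j(z_t) > \tl(z_t)\big] \leq \frac{\int_0^1 \big(f_j(z_t) - \ell^\circ(z_t)\big) \, dt}{\int_0^1 w(t) \, dt} \leq \frac{f_j(x) - \ell^\circ(x)}{\tl(x) - \ell^\circ(x)} .
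\]
The right-hand side is at most $1/2$ when $f_j(x) \leq \frac12(\tl(x) + \ell^\circ(x))$, as required.

Apply Theorem~\ref{th:main} with $\cK = [0,1]^n$ and $\psi = 0$. The output satisfies $\sum_j f_j(y) \leq \min F + \e$, and the left-hand side is an average of $F$ over the level sets of $y$. These level sets have at most $d_j$ distinct nonempty intersections with $V_j$, so $N_0$ further evaluations identify the best one. For integer values, take $\e = 1/2$.
\end{proof}

For $m$ functions on a common ground set, $N = mn + n^2$. When $m \leq n$, the whole sum is thus minimized within the $\cO(n^2 \log(nL))$ evaluations that \citet{LSW2015} use for a single function. As a sparse example, consider an image of $n$ pixels with an arbitrary submodular potential on the patch of $d$ pixels around each pixel. The bound is then $\widetilde\cO(nd)$, where the previous one was $\widetilde\cO(nd^2)$.

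\subsection{AP-CP in polynomial time}
\label{sec:poly}

Algorithm~\ref{alg:apcp} is stated in terms of exact means of log-concave distributions. These can be replaced by estimates from samples at the price of a constant factor in the number of evaluations. The proof is in Appendix~\ref{app:poly}.

\begin{theorem}[AP-CP-Poly]
\label{th:poly}
Let $\cK = [0,1]^n$ and $\psi = 0$. In the settings of Theorems~\ref{th:convex} and~\ref{th:submodular}, an $\e$-minimizer can be found with probability at least $2/3$ using $\cO(N \log(NL/\e))$ evaluations and a number of real arithmetic operations polynomial in $N$ and $\log(L/\e)$.
\end{theorem}

\section{Lower bounds}
\label{sec:lower}

The next result shows that $N$ is the right quantity for each individual pattern of supports, and not only for a worst one.

\begin{theorem}[Lower bounds]
\label{th:lower}
Fix any supports $V_1, \ldots, V_m$. Let $\cK = [0,1]^n$, $\psi = 0$ and $\e \leq L (5N)^{-8}$. Consider a randomized algorithm that makes at most $T$ evaluations and, on every instance, returns an $\e$-minimizer with probability at least $2/3$. Then:
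\begin{enumerate}
\item[(a)] for convex sums, $T > N/8$;
\item[(b)] for submodular sums, $T > N_0/2000$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. As in the work of Kerger and of \citet{Zhang2026}, the hard functions are maxima of hidden affine pieces, and revealing the active piece leaves the uncertainty in product form. We combine this structure with a union bound over the sequences of active pieces. This handles overlapping supports and loses no logarithm, but it requires a smaller $\e$ than their results do.

By Markov's inequality, our algorithms succeed with probability at least $2/3$ when stopped at three times their expected cost. For convex sums and $\e \leq L(5N)^{-8}$, the optimal number of evaluations therefore lies between
\[
N/8 \qquad \text{and} \qquad 1800\, N \lceil \log_2(6NL/\e) \rceil .
\]
For submodular sums, Theorem~\ref{th:submodular} is optimal up to the logarithm whenever $N_1 = \cO(N_0)$. This holds, for instance, when the supports have equal sizes and $m \geq n$.

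\section{Conclusion}
\label{sec:conclusion}

Gradient predictions learned from single values reduce the cost of minimizing a nonsmooth sum, up to a logarithm, to that of one gradient per term and one more per variable. For convex sums this is optimal for every pattern of supports. For submodular sums we have proved only that the term $N_0$ is necessary. Whether $N_1$ is also necessary includes, for $m = 1$, the question of whether submodular minimization needs a quadratic number of evaluations, which we do not address. Our running time is a polynomial of high degree, and a fast algorithm with the same number of evaluations would be of interest.

\begin{thebibliography}{99}

\bibitem[Axiotis et~al.(2021)]{Axiotis2021}
K.~Axiotis, A.~Karczmarz, A.~Mukherjee, P.~Sankowski, and A.~Vladu (2021). Decomposable submodular function minimization via maximum flow. In \emph{ICML}.

\bibitem[Belloni et~al.(2015)]{Belloni2015}
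A.~Belloni, T.~Liang, H.~Narayanan, and A.~Rakhlin (2015). Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In \emph{COLT}.

\bibitem[Bubeck and Eldan(2015)]{BubeckEldan2015}
S.~Bubeck and R.~Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}.

\bibitem[Dong et~al.(2022)]{Dong2022}
S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In \emph{NeurIPS}. arXiv:2208.03811.

\bibitem[Ghadiri et~al.(2024)]{Ghadiri2024}
M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~P. Woodruff, and G.~Ye (2024). Improving the bit complexity of communication for distributed convex optimization. In \emph{STOC}. arXiv:2403.19146.

\bibitem[Gr\"unbaum(1960)]{Grunbaum1960}
B.~Gr\"unbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics} 10.

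\bibitem[Hanzely et~al.(2018)]{Hanzely2018}
F.~Hanzely, K.~Mishchenko, and P.~Richt\'arik (2018). SEGA: Variance reduction via gradient sketching. In \emph{NeurIPS}.

\bibitem[Johnson and Zhang(2013)]{JohnsonZhang2013}
R.~Johnson and T.~Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}.

\bibitem[Kalai and Vempala(2006)]{KalaiVempala2006}
A.~T. Kalai and S.~Vempala (2006). Simulated annealing for convex optimization. \emph{Mathematics of Operations Research} 31.

\bibitem[Kovalev et~al.(2020)]{Kovalev2020}
D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}.

\bibitem[Lee et~al.(2018)]{LSV2018}
Y.~T. Lee, A.~Sidford, and S.~Vempala (2018). Efficient convex optimization with membership oracles. In \emph{COLT}.

\bibitem[Lee et~al.(2015)]{LSW2015}
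Y.~T. Lee, A.~Sidford, and S.~C. Wong (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}.

\bibitem[Lov\'asz(1983)]{Lovasz1983}
L.~Lov\'asz (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer.

\bibitem[Lov\'asz and Vempala(2006)]{LV2006}
L.~Lov\'asz and S.~Vempala (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In \emph{FOCS}.

\bibitem[Lov\'asz and Vempala(2007)]{LV2007}
L.~Lov\'asz and S.~Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms} 30.

\bibitem[Mohri and Yang(2015)]{MohriYang2015}
M.~Mohri and S.~Yang (2015). Accelerating optimization via adaptive prediction. arXiv:1509.05760.

\bibitem[Protasov(1996)]{Protasov1996}
V.~Yu. Protasov (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. \emph{Mathematical Notes} 59.

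\bibitem[Zhang et~al.(2026)]{Zhang2026}
H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:algo}}
\label{app:algo}

\begin{proof}[Proof of Lemma~\ref{lem:lc}]
(a) The set $\{(z,t) : v(z) \geq t\}$ is convex, so $G(t) = \nu(v \geq t)$ is log-concave by Pr\'ekopa's theorem. For every $u \in (0,1)$ we have $\nu(G(v) \leq u) \leq u$, and hence $\bE_\nu[\log G(v)] \geq \int_0^1 \log u \, du = -1$. Jensen's inequality gives $\log G(\bE_\nu[v]) \geq -1$.

(b) Assume that $\max h = h(0) = 0$, and set $h = -\infty$ outside its domain. By concavity, $t\, h(u/t)$ is nondecreasing in $t > 0$. So is
\[
t^d \int e^{t h(z)} \, dz = \int e^{t h(u/t)} \, du .
\]
The logarithmic derivative of this quantity at $t = 1$ is $d + \bE_\nu[h]$, which is therefore nonnegative.
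\end{proof}

\section{Proofs for Section~\ref{sec:convex}}
\label{app:convex}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
If $f_j(x) \leq \frac12(\tl(x) + \ell^\circ(x))$, then $f_j(x) < \tl(x)$, so $z = x$ is a valid probe. By Theorem~\ref{th:main}, it remains to construct \textsc{Tangent} for $L = 1$.

Let $r = 1/(16\beta)$. Draw the coordinates $z_i$, $i \in V_j$, independently. If $x_i \leq 1/2$, let $z_i$ be uniform on $[x_i + r, x_i + 2r]$, and otherwise on $[x_i - 2r, x_i - r]$. With $2d_j + 1$ evaluations inside the cube, compute
\[
g_i^+ = \frac{f_j(z + r^2 e_i) - f_j(z)}{r^2}, \qquad g_i^- = \frac{f_j(z) - f_j(z - r^2 e_i)}{r^2} .
\]
These numbers lie in $[-1,1]$. Return
\[
\ell(u) = f_j(z) + g^+ \cdot (u - z) - \sum_{i \in V_j} (g_i^+ - g_i^-) .
\]
Any $g \in \partial f_j(z)$ satisfies $g^- \leq g \leq g^+$ in each coordinate. Since $|u_i - z_i| \leq 1$ on the cube, we have $\ell(u) \leq f_j(z) + g \cdot (u - z) \leq f_j(u)$. Thus $\ell$ is a minorant.

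Viewed as functions of $z$, the differences satisfy $g_i^-(z) = g_i^+(z - r^2 e_i)$. When $g_i^+ - g_i^-$ is integrated over the range of $z_i$, everything cancels except two intervals of length $r^2$. Hence $\bE[g_i^+ - g_i^-] \leq 2r$, and
\[
\bE[f_j(x) - \ell(x)] \leq 2\, \bE \|x_{V_j} - z\|_1 + 2 r d_j \leq 6 r d_j < \frac{d_j}{2\beta} .
\]
Since $f_j(x) - \ell(x) \geq 0$, Markov's inequality completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:poly}}
\label{app:poly}

We use the following published results. In (A) and (B), the domain is a box of diameter at most $R$ in $\bR^d$ and the function is $G$-Lipschitz. The algorithms fail with probability at most $\delta$ and run in time polynomial in $d$, $1/\delta$ and $\log(2 + GR)$.
\begin{enumerate}
\item[(A)] For concave $h$, one can sample from the density proportional to $e^h$ within total variation distance $\delta$, and compute $\log \int e^h$ within $\delta$ \citep{LV2006}.
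\item[(B)] A convex function whose values are available within $\delta/d$ can be minimized within $\cO(\delta)$ \citep{Belloni2015}.
\item[(C)] Let $\nu$ be log-concave with covariance $\Sigma$, and measure distances in the norm $\|\cdot\|_{\Sigma^{-1}}$. A halfspace containing a point within distance $t$ of the mean has mass at least $1/e - t$. Polynomially many samples estimate the mean in this norm, and $\Sigma$ in the relative spectral sense, to any fixed accuracy with high probability \citep{LV2007}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
The symbols $\Phi, y, \theta, x, \tl_j, \mu_j, \nu_k$ keep their exact meanings and are used in the analysis. The algorithm works with substitutes $x', \ell_j', s_j'$.

\emph{Sampling.} We have $|\theta_{k,i}| \leq m + 2n$. Indeed, if $\theta_{k,i}$ were larger, the log-density of $\nu_k$ would have slope at least $2$ in $z_i$ everywhere, and the mean of $z_i$ would be at least $3/2$, contradicting $x \in \cK$. The other sign is symmetric. So $\Phi_\beta$ may be minimized over a box.

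After the constant term of $\ell$ is integrated out, each integral in $\Phi_\beta$ has the form in (A), with an explicit piecewise affine exponent. By (A) and (B), we can find $(\bar y, \bar\theta)$ with $\Phi_\beta(\bar y, \bar\theta) \leq \Phi + \delta$ for any inverse polynomial $\delta$. Let $\bar\mu_j, \bar\nu_k$ be the corresponding distributions. The Bregman divergence of a log-partition function is a relative entropy, so the optimality of $(y, \theta)$ gives
\[
\sum_j \mathrm{KL}(\mu_j \,\|\, \bar\mu_j) + \sum_k 2^k\, \mathrm{KL}(\nu_k \,\|\, \bar\nu_k) \leq \Phi_\beta(\bar y, \bar\theta) - \Phi \leq \delta .
\]
By Pinsker's inequality and (A), we can thus sample from $\mu_j$ and $\nu_k$ with any inverse polynomial error in total variation.

\emph{The substitutes.} For each of these distributions, use (C) to find an ellipsoid that contains the ball of radius $1/100$ about its mean and lies in the ball of radius $1/20$. Using the ellipsoid method, solve the following two convex programs within $1/\beta$:
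\begin{itemize}
\item choose $x' \in \cK$, with each $x'_{U_k}$ in the ellipsoid of $\nu_k$, to minimize $\sum_j \hf_j(x')$;
\item choose each $\ell_j'$ in the ellipsoid of $\mu_j$ to maximize $\min_{\cK} \sum_j \ell_j'$.
\end{itemize}
The exact $x$ and $(\tl_j)$ are feasible. The log-densities have slopes polynomial in $N\beta$, so the feasible sets contain Euclidean balls of radius inverse polynomial in $N\beta$, and this step takes polynomial time.

Let $\ell_j^\circ$ be a piece of $\hf_j$ that is active at $x'$, and let $\gamma_j' = \ell_j'(x') - \hf_j(x')$. Using an empirical quantile, find $s_j' \geq 0$ such that
\[
\nu_k(\hf_j - \ell_j^\circ > s_j') \leq 1/8, \qquad \nu_k(\hf_j - \ell_j^\circ \geq s_j') \geq 1/16 .
\]
Run Algorithm~\ref{alg:apcp} with $x', \ell_j', \gamma_j', s_j'$ in place of $x, \tl_j, \gamma_j, s_j$.

\emph{Rounds with no eligible term.} By \eqref{eq:opty}, \eqref{eq:gap} and the choice of the substitutes, $\Gamma \leq \sum_j \gamma_j' + (2N + 2)/\beta$.

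To bound $\sum_j s_j'$, fix $k$ and let $\omega = \max h_k - \bE_{\nu_k}[h_k] \leq 2^k |U_k|/\beta$. The affine function $\lambda(z) = \theta_k \cdot z - \sum_{j \in J_k} \ell_j^\circ(z)$ satisfies $\lambda \geq h_k$, with equality at $x'$. The point $x'' = 2x' - x$ is within distance $1/10$ of the mean of $\nu_k$. By (C), we have $h_k \leq \lambda \leq \lambda(x'')$ on a set of mass at least $1/4$, and so $\lambda(x'') \geq \max h_k - 4\omega$. It follows that $\lambda(x) = 2\lambda(x') - \lambda(x'') \leq \max h_k + 4\omega$. By Markov's inequality,
\[
\sum_{j \in J_k} s_j' \leq 16 \sum_{j \in J_k} \bE_{\nu_k}[\hf_j - \ell_j^\circ] = 16 \big(\lambda(x) - \bE_{\nu_k}[h_k]\big) \leq 80\, \omega .
\]
Hence $\sum_j s_j' \leq 160 N/\beta$, and $\Gamma \leq 327 N/\beta$ when no term is eligible. In that case we double $\beta$ unless $\beta \geq 328 N/\e$. When we stop, we return a point that minimizes the explicit convex function $u \mapsto \sum_j \max_{\ell \in \cP_j} \ell(u)$ over $\cK$ within $1/\beta$. Its suboptimality is at most $\Gamma + 1/\beta \leq \e$.

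\emph{Query rounds.} In the first case of the proof of Theorem~\ref{th:main}, a successful probe removes the candidates with $\ell(z) > \ell_j'(z)$. By (C), they have mass at least $1/4$. In the second case, a successful call of \textsc{Tangent} gives $(\ell - \ell_j^\circ)(x') \geq s_j' + d_j/\beta$. By (C), the same inequality holds on a set of $\nu_k$-mass at least $1/4$, and so $\ell - \hf_j \geq d_j/\beta$ on a set of mass at least $1/8$. In both cases $\Phi$ decreases by a positive constant in expectation.

The counting argument of Theorem~\ref{th:main} now gives $\cO(N \log(N/\e))$ evaluations in expectation. Stop the algorithm at ten times this bound. Finally, choose the sampling errors and the failure probabilities of the subroutines so that they add up to at most $1/10$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

We use a standard property of independent standard Gaussian vectors. Suppose that we observe $T$ linear functionals, each involving one of the vectors and each chosen on the basis of the earlier observations. Conditionally on the observations, the vectors are independent, and each is a standard Gaussian on the affine subspace consistent with them. The codimensions of these subspaces add up to at most $T$. This follows by induction on $T$.

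\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $L = 1$ and $\alpha = 1/(8N^2)$, and note that $N \geq 2n$ and $N \geq m$. In both parts, the instance is built from at most $N$ independent standard Gaussian entries. By Chebyshev's inequality, with probability at least $31/32$ all of them are at most $4N$ in absolute value, so that their multiples by $\alpha$ are at most $1/(2N)$. Call such an instance \emph{bounded}. We will see that bounded instances are admissible.

The instance is then bounded and the algorithm succeeds with probability at least $\frac23 \cdot \frac{31}{32} > 0.64$. Fix a value of the random seed for which this remains true. We may assume that the resulting deterministic algorithm makes exactly $T$ evaluations and returns a point, whatever answers it receives.

\emph{(a) The instance.} For each coordinate $i$, let $j(i)$ be the index of a largest support containing it. Split the coordinates into two sets $A$ and $B$, and put
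\[
A_j = \{i \in A : j(i) = j\}, \quad q_j = |A_j| + 1, \quad B_j = V_j \cap B, \quad M = \sum_j q_j |B_j| \leq N .
\]
For a uniformly random split, $\bE[M] = N_0/2 + (N_1 - n)/4 \geq N/4$. Fix a split with $M \geq N/4$, and suppose that $T \leq N/8$. Then $M - T \geq \max\{T, 1\}$.

For each $j$ and each $i \in A_j \cup \{0\}$, draw a standard Gaussian vector $a_{j,i} \in \bR^{B_j}$. These vectors have $M$ entries in all. Write $u_i = x_i - 1/2$ for $i \geq 1$ and $u_0 = 0$, and define
\[
f_j(x) = \max_{i \in A_j \cup \{0\}} \big\{u_i - \alpha\, a_{j,i} \cdot u_B\big\} - \frac{1}{q_j} \sum_{i \in A_j} u_i + \frac12 \sum_{i \in B :\, j(i) = j} u_i^2 .
\]
This function is convex and depends only on $V_j$. On bounded instances it is $1$-Lipschitz in each coordinate.

Let $b = \alpha \sum_j q_j^{-1} \sum_i a_{j,i} \in \bR^B$. Bounding each maximum from below by the average of its pieces gives
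\[
H(x) \geq \tfrac12 \|u_B\|_2^2 - b \cdot u_B .
\]
Equality holds when $u_B = b$ and $u_i = \alpha (a_{j,i} - a_{j,0}) \cdot b$ for all $j$ and $i \in A_j$. On bounded instances this point is feasible, since $\|b\|_\infty \leq m/(2N) \leq 1/2$ and $|u_i| \leq n/(2N)$ for $i \in A$. Thus $H(x) - \min H \geq \frac12 \|u_B - b\|_2^2$. If $W$ denotes the event that the output satisfies $\|u_B - b\|_2 \leq \sqrt{2\e}$, it follows that $\Pr[W] > 0.64$.

\emph{The probability of $W$.} The \emph{label} of an evaluation is the smallest index $i$ that attains the maximum. For $\sigma \in \{0, \ldots, n\}^T$, let $E_\sigma$ be the event that the labels of the run are $\sigma$. There are at most $N^T$ such sequences.

Fix $\sigma$, and consider the simulated run that answers the $t$th query as if piece $\sigma_t$ attained the maximum. If the queried function has no such piece, the simulation stops and $E_\sigma$ does not occur. Each answer amounts to observing one linear functional of one of the Gaussian vectors. Let $Y$ be the list of these observations. Given $Y$, the vectors $a_p$, indexed by the pairs $p = (j,i)$, are independent. The law $\rho_p$ of $a_p$ is a standard Gaussian on an affine subspace of some dimension $r_p$, and $\sum_p r_p \geq M - T$.

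By induction on $t$, the event $E_\sigma$ occurs exactly when, at each step of the simulation, every other piece of the queried function is at most the value of piece $\sigma_t$, strictly so for smaller indices. Given $Y$, each of these conditions involves a single vector. Hence $E_\sigma$ takes the form $\bigcap_p \{a_p \in Q_p\}$, for sets $Q_p$ determined by $Y$. On $E_\sigma$, the true run agrees with the simulated one, so its output is also determined by $Y$.

Suppose that $\Pr[W \mid Y, E_\sigma] > 1/2$, and fix $p$. Once the other vectors are given, $W$ confines $a_p$ to a ball of radius $q_j \sqrt{2\e}/\alpha \leq \eta$, where $\eta = 8N^3 \sqrt{2\e}$. The assumption on $\e$ gives $2N\eta \leq 1/16$. The vectors remain independent given $Y$ and $E_\sigma$, so by Fubini's theorem some ball of radius $\eta$ has $\rho_p$-mass at least $\rho_p(Q_p)/2$. Any such ball has mass at most $(2\eta/\sqrt{2\pi})^{r_p} \leq \eta^{r_p}$. Therefore
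\[
\rho_p(Q_p) \leq \min\{1, 2\eta^{r_p}\} \leq (2\eta)^{r_p} .
\]
Multiplying over $p$ gives $\Pr[E_\sigma \mid Y] \leq (2\eta)^{M-T}$. In all cases, then,
\[
\Pr[W \cap E_\sigma \mid Y] \leq \tfrac12 \Pr[E_\sigma \mid Y] + (2\eta)^{M-T} .
\]
Taking expectations and summing over $\sigma$, we obtain
\[
\Pr[W] \leq \tfrac12 + N^T (2\eta)^{M-T} \leq \tfrac12 + (2N\eta)^{M-T} \leq \tfrac{9}{16},
\]
which contradicts $\Pr[W] > 0.64$.

\emph{(b)} Let $F_j(S) = \alpha \sum_{i \in S} a_{j,i}$, where $a_j \in \bR^{V_j}$ are independent standard Gaussian vectors. These functions are modular, and bounded instances have marginal values at most $1$ in absolute value. Let $D_i$ be the number of supports that contain $i$, and let $X_i = \sum_{j : i \in V_j} a_{j,i}$. Then $F(S) = \alpha \sum_{i \in S} X_i$ and $\sum_i D_i = N_0$.

Given the answers, $a_j$ has covariance $I - \Pi_j$, where the $\Pi_j$ are orthogonal projections of total rank at most $T$. So $X_i$ is conditionally Gaussian, with some mean $\bar X_i$ and with variance $D_i - v_i$, where $v_i = \sum_j (\Pi_j)_{ii}$ and $\sum_i v_i \leq T$. The law of total variance gives $\bE[\bar X_i^2] = \bE[v_i]$.

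If $T \leq N_0/2000$, then some $i$ has $\bE[v_i] \leq D_i/2000$. By Markov's inequality, both $v_i$ and $\bar X_i^2$ are at most $D_i/100$ with probability at least $0.9$. In that event, each of $X_i > \sqrt{D_i}/10$ and $X_i < -\sqrt{D_i}/10$ has conditional probability at least $\Pr[Z > 0.2/\sqrt{0.99}] > 0.42$, where $Z$ is a standard Gaussian. Whether or not the output contains $i$, one of these two outcomes makes it suboptimal by more than $\alpha/10 > \e$. The probability of success is thus at most $1 - 0.9 \cdot 0.42 < 0.64$, a contradiction.
\end{proof}

\end{document}
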